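# The Small-Shape Limit of ISTA with the Piece-wise Exponential Penalty and Its Application in Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines what the iterative shrinkage and thresholding algorithm (ISTA) computes when the shape parameter of the piece-wise exponential penalty $1-e^{-|x|/\sigma}$ tends to zero, with the step size and the weak convexity modulus fixed. Although the penalty tends to the $\ell_0$-norm, the limit is not $\ell_0$ minimization. For almost every sensing matrix, the iterates follow an explicit polygonal path which starts at the minimum-norm solution and prunes its entries one at a time. The path has at most $n^2$ segments and does not depend on the step size. ISTA needs $\Theta(e^{\Delta/\sigma})$ iterations to traverse it, with an explicit $\Delta>0$. As an application in compressed sensing, we find the order of the limiting recovery threshold for Gaussian matrices with a fixed undersampling ratio. It is $n/\ln n$ for signals with equal magnitudes and only $n^{1/3}$ for uniformly distributed amplitudes, whereas $\ell_1$ minimization reaches order $n$.

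## I. Introduction

ISTA alternates a gradient step on a least squares term with the proximal operator of a penalty. It was analyzed for the $\ell_1$-norm in [2] and for the $\ell_0$-norm in [3]. For a large class of nonconvex penalties, its bounded trajectories converge to critical points [4]. In an underdetermined problem there may be very many critical points, and such results do not say which one is reached.

The penalty studied here is the piece-wise exponential (PiE) function
$$f_\sigma(x)=1-e^{-|x|/\sigma},\qquad \sigma>0,$$
which goes back to Mangasarian [5]. Its proximal operator was expressed through the Lambert W function in [6] and completely characterized by Liu, Zhou and Lin [1]. They ran ISTA for the penalty $\lambda\sum_j f_\sigma(x_j)$ with a step size below $2/(\nu+\lambda/\sigma^2)$, where $\nu$ is the largest eigenvalue of $A^\top A$.

As $\sigma\to0$, PiE tends to the $\ell_0$-norm, and global minimizers are consistent with this limit [7]. Nevertheless, the best success rate in [1] occurs at $\sigma=1/2$ and not at the smaller values tested. The purpose of this paper is to answer the question this suggests: *what does ISTA converge to as $\sigma\to0$ if it is never stopped, and how long does it take?* We keep $\rho=\lambda/\sigma^2$ fixed, which is the scaling that preserves the step size range of [1]. Equivalently, all three parameters of ISTA are fixed and the amplitude of the signal tends to infinity.

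To our knowledge, earlier work does not reach this regime. Chen and Gu [8] guarantee recovery by a projected subgradient method when the nonconvexity, here $1/\sigma$, is below a threshold. Fast interpolation followed by slow drift along the solution set is known for weak $\ell_2$ and $\ell_1$ penalties [9], [10], and we use the same decomposition. In [9] the drift is a smooth flow on one time scale, while for PiE it splits into exponentially separated scales. That an exponential tail singles out the smallest term is familiar from [11], and a piecewise constant limit of a different dynamics appears in [12].

The procedure obtained below is a variant of iterative magnitude pruning (IMP) [13]. The recovery theorem for IMP in [14] requires the signal to be orthogonal to $\ker A$, which almost surely fails for Gaussian matrices.

The paper proceeds as follows. In Section II, we define the pruning path, prove that ISTA follows it (Theorem II.8), and show that the required regularity holds almost everywhere (Theorem II.10). Section III gives recovery and failure conditions for Gaussian matrices (Theorem III.5 and Corollary III.6). Section IV contains concluding remarks.

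## II. Small-shape limit of ISTA

Let $A\in\mathbb R^{m\times n}$, $m<n$, have full spark, that is, any $m$ of its columns $a_j$ are independent. Let $b\ne0$, $\rho>0$, $0<\mu<2/\nu$ and $\lambda=\rho\sigma^2$. ISTA is
$$x^0=0,\qquad x^{l+1}\in\arg\min_x\ \lambda\sum_jf_\sigma(x_j)+\frac1{2\mu}\big\|x-x^l+\mu A^\top(Ax^l-b)\big\|^2. \tag{1}$$
Any minimizer may be selected.

For $S\subseteq[n]$, let $\mathbb R^S$ be the space of vectors supported in $S$, and let $x_S$ be the projection of $x$ onto it. Put
$$\mathcal F_S=\{x\in\mathbb R^S:Ax=b\},\qquad K_S=\mathbb R^S\cap\ker A.$$
We write $P^S$ for the orthogonal projector onto $K_S$, $A_S^\dagger b$ for the minimum-norm point of $\mathcal F_S$, and $\omega(y)$ for the smallest nonzero magnitude of an entry of $y$. By full spark, $P^S_{ii}>0$ whenever $i\in S$ and $|S|>m$.

> **Algorithm 1 (the pruning path).** Set $S=[n]$, $y=A^\dagger b$ and $s_j=\operatorname{sign}(y_j)$. While $|S|>m$, perform the following *round*.
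>
> 1. Let the *active* index $i\in S$ minimize $|y_i|$.
> 2. Move along $y(t)=y-ts_iP^Se_i$ up to the first $t>0$ at which $y_i(t)=0$, or $|y_j(t)|=|y_i(t)|$ for another $j\in S$. Replace $y$ by this point.
> 3. If $y_i\neq0$, make $j$ active (a *switch*) and return to step 2. Otherwise delete $i$ from $S$ and end the round.

The path is *regular* if, at the start of each round, the entries indexed by $S$ are nonzero and $i$ is unique, and if $j$ is unique at each switch. For the current set $S$, put $G=(s_js_{j'}P^S_{jj'})_{j,j'\in S}$.

**Lemma II.1.** *On a regular path, a switch from $i'$ to $i$ implies*
$$G_{i'i'}<G_{ii'}<G_{ii}. \tag{2}$$
*No entry changes sign, and there are at most $n(n-m)$ segments. A round without switches that starts at $A_S^\dagger b$ ends at $A_{S\setminus\{i\}}^\dagger b$.*

*Proof.* Before the switch, $|y_i|$ and $|y_{i'}|$ decrease at the rates $G_{ii'}$ and $G_{i'i'}$, and the former catches up with the latter. This is the first inequality. The second follows from $G_{ii'}^2\le G_{ii}G_{i'i'}$. Hence the active entry is always a smallest one, no entry crosses zero, and no index is active twice in a round. Finally, both $A_S^\dagger b$ and $P^Se_i$ are orthogonal to $K_{S\setminus\{i\}}$. $\square$

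Without switches, Algorithm 1 is therefore IMP, which repeatedly deletes the smallest entry of the minimum-norm solution. Switches can change the result.

**Example II.2.** Take
$$A=\begin{pmatrix}1&0&1\\0&1&3\end{pmatrix},\qquad b=\begin{pmatrix}8\\23\end{pmatrix}.$$
The path starts at $(1,2,7)$ and moves in the direction $(-1,-3,1)$. It switches at $(\frac12,\frac12,\frac{15}2)$ and ends at $(\frac13,0,\frac{23}3)$. IMP returns $(0,-1,8)$.

### A. Expression of the limit

Put $R=1/\sigma$, $\kappa=\mu\rho$, $M=I-\mu A^\top A$ and $z^l=Rx^l$. Then (1) becomes
$$v^l=Mz^l+\mu RA^\top b,\qquad z^{l+1}=v^l-g^l,$$
where $z_j^{l+1}$ minimizes $\kappa f_1(z)+\frac12(z-v_j^l)^2$. In this subsection, $c$, $C$ and the constants implicit in $\asymp$ are positive and independent of $R$, and $R$ is sufficiently large. We begin with five lemmas.

**Lemma II.3.** *One has $|g_j^l|\le\kappa e^{-|z_j^{l+1}|}$, and*
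$$g_j^l=\kappa\operatorname{sign}(z_j^{l+1})e^{-|z_j^{l+1}|}\quad\text{if } z_j^{l+1}\ne0.$$
*Moreover, $z_j^{l+1}=0$ whenever $|v_j^l|<\min\{1,\kappa\}$.*

*Proof.* The first two claims are the first-order optimality condition. If $z=z_j^{l+1}\neq0$, they give $|v_j^l|=|z|+\kappa e^{-|z|}\ge\min\{1,\kappa\}$. $\square$

**Lemma II.4.** *Let $\mathcal F_S\ne\emptyset$, and write $z^l=p^l+u^l$, where $p^l$ is the projection of $z^l$ onto $R\mathcal F_S$. For each $B>0$ there are $H>0$ and $q\in(0,1)$ with the following property. If $\|u^l\|\le B$ and $\min_{j\in S}|p_j^l|\ge H$, then*
$$p^{l+1}=p^l-P^Sg^l,\qquad \|u^{l+1}\|\le q\|u^l\|+\|g^l_S\|\le B,$$
$$\operatorname{sign}(p_j^l)\,g_j^l\asymp e^{-|p_j^l|}\qquad(j\in S).$$

*Proof.* We have $v^l=p^l+Mu^l$. Since $M$ is symmetric and fixes $K_S$ pointwise, $Mu^l\perp K_S$. This gives the formula for $p^{l+1}$ and
$$u^{l+1}=(Mu^l-g^l_{S^c})-(I-P^S)g_S^l.$$

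For $j\notin S$ we have $|v_j^l|=|(Mu^l)_j|\le B$. Lemma II.3 then yields $|z_j^{l+1}|\le q_0|v_j^l|$ with $q_0=B/(B+\kappa e^{-B})<1$. Hence $\|Mu^l-g^l_{S^c}\|\le\|DMu^l\|$, where $D$ is diagonal with entries $1$ on $S$ and $q_0$ elsewhere.

As $0<\mu<2/\nu$, the equality $\|DMu\|=\|u\|$ forces $Au=0$ and then $u_{S^c}=0$, so that $u\in K_S$. By compactness, $\|DMu\|\le q\|u\|$ on $K_S^\perp$ for some $q\in(0,1)$.

For $j\in S$ we have $|z_j^{l+1}-p_j^l|\le B+\kappa$. The remaining claims follow from Lemma II.3 once $H>B+\kappa$ and $\sqrt n\,\kappa e^{B+\kappa-H}\le(1-q)B$. $\square$

**Lemma II.5.** *If $y^0=A^\dagger b$ has no zero entry, then $\|z^{l_0}-Ry^0\|\le C$ for some $l_0\le C\ln R$.*

*Proof.* We have
$$z^l-Ry^0=-RM^ly^0-\sum_{r<l}M^{l-1-r}g^r.$$
Since $y^0\perp\ker A$, the vector $M^ly^0$ decays geometrically. Choose $l_0\asymp\ln R$ with $R\|M^{l_0}y^0\|\le1$. For $l\le l_0$ the sum is $O(\ln R)$. Thus there is an $l_*$, independent of $R$, such that $\min_j|z_j^l|\ge R\omega(y^0)/2$ for $l_*\le l\le l_0$. By Lemma II.3, the sum at $l=l_0$ is then at most $Cl_*+Cl_0e^{-R\omega(y^0)/2}$ in norm. $\square$

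**Lemma II.6.** *Let $[y,y^+]$ be a segment of a pruning path that is regular up to and including $y$. Suppose that $\|z^{l_0}-Ry\|\le B$, with $B$ independent of $R$. Then there is an $l_1$ such that:*

*(i) $\|z^{l_1}-Ry^+\|\le C$, and $\operatorname{dist}(z^l,R[y,y^+])\le C$ for $l_0\le l\le l_1$;*

*(ii) $l_1-l_0\asymp e^{R\omega(y)}$, and $\|z^l-Ry\|\le C$ for $0\le l-l_0\le ce^{R\omega(y)}$.*

*Proof.* Take $l_0=0$. Let $i$ be the active index, and let $i'$ be the previous one if $y$ is a switching point. For $j\in S$, put
$$\eta_j(t)=|y_j|-tG_{ji},\qquad\xi_j^l=s_jp_j^l,\qquad w_j^l=s_jg_j^l.$$
The segment corresponds to $0\le t\le t_*$. Define
$$t_l=\sum_{r<l}w_i^r,\qquad\varepsilon_l=\sum_{r<l}\ \sum_{j\in S\setminus\{i\}}w_j^r.$$
As long as $\min_j\xi_j^l\ge H$, Lemma II.4 gives $\|u^{l+1}\|\le B$, $\xi^{l+1}=\xi^l-Gw^l$ and $w_j^l\asymp e^{-\xi_j^l}$. Consequently,
$$\|\xi^l-R\eta(t_l/R)\|\le B+\varepsilon_l,\qquad 0<w_j^l\le Ce^{-(\xi_j^l-\xi_i^l)}(t_{l+1}-t_l). \tag{3}$$
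The increments of $t_l$ are at most $\kappa$. For fixed $R$, they are bounded below while $t_l+\varepsilon_l$ stays bounded, so both phases below end. We show that $\varepsilon_l=O(1)$.

**Phase 1: $t_l+\varepsilon_l\le\alpha R$, where $\alpha<t_*/2$ is a small constant.** By (3) and regularity, $\min_j\xi_j^l\ge H$, and $\xi_j^l-\xi_i^l\ge cR$ for $j\ne i,i'$. These indices contribute $O(Re^{-cR})$ to $\varepsilon_l$.

If $i'$ exists, put $d^l=\xi_{i'}^l-\xi_i^l$. By (2),
$$d^{l+1}-d^l=(G_{ii}-G_{ii'})w_i^l+(G_{ii'}-G_{i'i'})w_{i'}^l+O(e^{-cR})w_i^l\ge cw_i^l.$$
Hence $d^l\ge ct_l-2B$, and $i'$ contributes at most $C\sum_le^{-ct_l}(t_{l+1}-t_l)\le C$. The phase therefore ends with $\varepsilon_l\le C_1$ and $t_l\ge\alpha R/2$.

**Phase 2: $t_l\le Rt_*-\Lambda$ and $\varepsilon_l\le C_1+1$, where $\Lambda>\kappa$ is a large constant.** The affine functions $\eta_i$ and $\eta_j-\eta_i$, $j\neq i$, are positive on $(0,t_*)$. They are therefore at least $c(t_*-t)$ on $[\alpha/2,t_*]$. By (3), $\min_j\xi_j^l\ge c\Lambda-C\ge H$, and the total increase of $\varepsilon_l$ is at most
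$$C\sum_le^{-c(Rt_*-t_l)}(t_{l+1}-t_l)\le Ce^{-c\Lambda}<1.$$
Here $c$ and $C$ do not depend on $\Lambda$. So the phase ends at an $l_1$ with $Rt_*-\Lambda<t_{l_1}\le Rt_*$, and (3) proves (i).

For $l<l_1$ we now have $t_{l+1}-t_l\asymp e^{G_{ii}t_l-R\omega(y)}$. Since these increments are bounded,
$$e^{-G_{ii}t_l}-e^{-G_{ii}t_{l+1}}\asymp e^{-R\omega(y)}.$$
Summation gives $1-e^{-G_{ii}t_l}\asymp le^{-R\omega(y)}$ for $1\le l\le l_1$, which proves (ii). $\square$

The next lemma shows that deleted entries do not return. It requires no regularity.

**Lemma II.7.** *Let $|S|\ge m$ and $\operatorname{dist}(z^{l_0},R\mathcal F_S)\le B$. Then $\operatorname{dist}(z^l,R\mathcal F_S)\le C$ for all $l\ge l_0$. If $|S|=m$ and $\mathcal F_S=\{y\}$, then $z^l$ converges to a point that has the support of $y$ and lies within $Ce^{-R\omega(y)}$ of $Ry$.*

*Proof.* We use induction on $|S|$.

**Case 1: $|S|=m$.** Apply Lemma II.4 with $S'=\operatorname{supp}y$. Then $p^l=Ry$ and
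$$\|u^l\|\le q^{l-l_0}B+Ce^{-R\omega(y)}.$$
By Lemma II.3, $\operatorname{supp}z^l=S'$ for all large $l$. Subtracting two consecutive iterations on $S'$ gives
$$(1-Ce^{-R\omega(y)})\|z^{l+2}-z^{l+1}\|\le\|I-\mu A_{S'}^\top A_{S'}\|\,\|z^{l+1}-z^l\|.$$
The matrix norm is less than one, so $z^l$ converges.

**Case 2: $|S|>m$.** By Lemma II.4, the distance stays at most $B$ up to the first $l$, if any, at which $|p_j^l|<H$ for some $j\in S$. The point $p^l-p_j^lP^Se_j/P^S_{jj}$ lies in $R\mathcal F_{S\setminus\{j\}}\subseteq R\mathcal F_S$ and is within $B+H/(P_{jj}^S)^{1/2}$ of $z^l$. The induction hypothesis applies. $\square$

**Theorem II.8.** *Suppose that the pruning path is regular, with vertices $y^0,\dots,y^N$, and put*
$$\Delta=\max_{a<N}\omega(y^a).$$
*The following statements hold as $\sigma\to0$.*

*(i) For all small $\sigma$, ISTA converges to a point $\hat x_\sigma$ with*
$$\operatorname{supp}\hat x_\sigma=\operatorname{supp}y^N,\qquad\|\hat x_\sigma-y^N\|\le C\sigma e^{-\omega(y^N)/\sigma}.$$
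*After $C\ln(1/\sigma)$ iterations, every iterate lies within $C\sigma$ of the path.*

*(ii) Let $\beta>0$ differ from all $\omega(y^a)$. Let $a$ be the first index below $N$ with $\omega(y^a)>\beta$, or let $a=N$ if there is none. Then*
$$x^{\lceil e^{\beta/\sigma}\rceil}=y^a+O(\sigma).$$

*(iii) For fixed $\varepsilon\in(0,\Delta)$, the least $L$ such that $\|x^l-y^N\|\le\varepsilon$ for all $l\ge L$ satisfies $L\asymp e^{\Delta/\sigma}$.*

*Proof.* Lemma II.5 and $N$ applications of Lemma II.6 give times $l_0<\dots<l_N$ with
$$l_0=O(\ln R),\qquad l_{a+1}-l_a\asymp e^{R\omega(y^a)},\qquad\|z^{l_a}-Ry^a\|\le C.$$
Between these times, the iterates $z^l$ stay within $C$ of the scaled path. Lemma II.7 applies from $l_N$ on, and (i) follows.

In (ii), $\lceil e^{\beta R}\rceil$ exceeds $l_a$, and it is smaller than $ce^{R\omega(y^a)}$ if $a<N$. So Lemma II.6(ii) or Lemma II.7 applies.

In (iii), $L\le l_N\le Ce^{R\Delta}$. Conversely, choose $a<N$ with $\omega(y^a)=\Delta$. Some nonzero entry of $y^a$ vanishes in $y^N$, so $\|y^a-y^N\|\ge\Delta$. The iterates $x^l$ stay within $C\sigma$ of $y^a$ for $ce^{R\Delta}$ steps, which gives the lower bound. $\square$

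**Remark II.9.** By (ii), the iteration count acts as a threshold: after $l$ iterations, pruning has continued until all surviving entries exceed about $\sigma\ln l$, or until the path has ended. Neither $y^N$ nor $\Delta$ depends on $\mu$ or $\rho$. Thus, in this limit, a larger step size cannot change which signals are recovered. The range $\mu<2/\nu$ contains the range used in [1].

### B. Further discussion on regularity

For use in Section III, we prove slightly more than the genericity of regular paths. Given $T\subseteq[n]$ with $|T|\le m$, call the indices outside $T$ *free*. The *$T$-protected path* is obtained by considering only free indices in steps 1 and 2 and in the definition of regularity. Lemma II.1 remains true for it, with the sign statement restricted to free entries.

**Theorem II.10.** *Let $m\ge2$. Fix $b\neq0$ and independent columns $a_j$, $j\in T$. For almost every choice of the free columns, the $T$-protected path is regular. In particular, for every $b\ne0$, Theorem II.8 applies to almost every $A$.*

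*Proof.* Full spark holds almost everywhere. A *test vector* is $e_j$ or $e_j\pm e_{j'}$, with distinct free indices in the current set $S$. Each segment is a move
$$y\mapsto y-\frac{\psi^\top y}{\psi^\top P^Se_i}P^Se_i,$$
where $\psi=e_i$ for a deletion and $\psi=e_i\pm e_j$ for a switch.

The first violation of regularity is an equation $\phi^\top y=0$, where $y$ results from one of finitely many lists of moves. There are two possibilities:

- the list consists of complete rounds leaving $|S|>m$, and $\phi$ is a test vector;
- the list ends with a switch $\psi=e_i\pm e_j$, and $\phi=e_i\pm e_{j'}$ with $j'\ne i,j$.

If $b\in\operatorname{range}A_T$, all free entries shrink proportionally in the last round. In that case we discard the lists with a switch in the last round.

It suffices to show that the rational function $F=\phi^\top y$ of the free columns is not identically zero. We prove this for lists starting at any $A_S^\dagger b$ with $S\supseteq T$ and $|S|>m$, by induction on the number of complete rounds. Two observations are needed.

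First, for every test vector $\phi$,
$$\phi^\top A_S^\dagger b=(A\phi)^\top(A_SA_S^\top)^{-1}b\not\equiv0, \tag{4}$$
provided that $|S|>m$, or that $|S|=m$ and $b\notin\operatorname{range}A_T$. Indeed, choose one free column so that $A\phi=b$ and choose the others generically. Then $A_S$ has rank $m$ and the value is positive.

Second, fix a free $r\in S$, put $S'=S\setminus\{r\}$, choose the free columns in $S'$ generically, and let $y'=A_{S'}^\dagger b$. No test vector $\psi\in\mathbb R^{S'}$ lies in $K_{S'}+\mathbb Ry'$, because $A\psi\notin\mathbb Rb$. Hence there is a unit vector $\gamma\in\mathbb R^{S'}$, orthogonal to $K_{S'}$ and $y'$, with $\psi^\top\gamma\ne0$ for all these $\psi$. Set $a_r=-tA\gamma$ and $\zeta=e_r+t\gamma$. Then
$$A_S^\dagger b=y',\qquad(1+t^2)P^Se_i=(1+t^2)P^{S'}e_i+\zeta_i\zeta.$$

The moves in $S$ are rational in $t$, and we evaluate them at $t=\sqrt{-1}$. There $\psi^\top\zeta\ne0$ for every test vector, so each move is defined and is parallel to $\zeta$. Any nonempty sequence of moves in $S$ therefore sends $y'$ to
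$$y'-\frac{\psi^\top y'}{\psi^\top\zeta}\,\zeta, \tag{5}$$
where $\psi$ belongs to the last move. A nonzero value of $F$ at $t=\sqrt{-1}$ implies $F\not\equiv0$.

**Case 1: the list is empty.** The claim is (4).

**Case 2: the list consists of switches.** Take $r=j'$. By (5), the imaginary part of $F$ is $\pm\psi^\top y'/\psi^\top\gamma$. It is nonzero by (4) applied to $S'$.

**Case 3: the list contains a complete round.** Let $r$ be the first deleted index. By (5) with $\psi=e_r$, the first round ends at $y'$. Later moves do not involve $a_r$. Thus $F$ takes the value of the function attached to the shorter list starting at $A_{S'}^\dagger b$, which is generically nonzero by induction. $\square$

## III. An application in compressed sensing

Let $A$ have independent standard Gaussian entries, and let $m/n\to\delta\in(0,1)$. Let $b=Ax^*$, where $x^*$ is a deterministic signal with support $T$ of size $k$, $1\le k\le m$. We say that ISTA *recovers* $x^*$ if
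$$\lim_{\sigma\to0}\limsup_{l\to\infty}\|x^l-x^*\|=0.$$
We say that it *loses an entry* if $\lim_{\sigma\to0}\limsup_{l\to\infty}|x_j^l|=0$ for some $j\in T$.

In this section, constants depend only on $\delta$, and "w.h.p." means with probability tending to one as $n\to\infty$. By scaling, we take $\|x^*\|=1$ in the lemmas and in the proof of Theorem III.5. Put
$$d_1=\lceil n^{1/4}\rceil,\qquad\bar k=\max\{k,d_1\},\qquad t_1=n-m-d_1.$$
Let $W$ be the orthogonal projector onto $E=\mathbb R^T\cap(x^*)^\perp$.

We use the following estimate [15, Lemma 2.2]. If $v$ is uniform on the unit sphere of $\mathbb R^r$ and $|J|=p$, then
$$\Pr\{\|v_J\|^2\le\beta p/r\}\le(\beta e^{1-\beta})^{p/2}\qquad(0<\beta<1). \tag{6}$$
The same bound holds for the upper tail when $\beta>1$.

### A. Pruning with a protected support

Define protected IMP by $S_0=[n]$ and
$$P_t=P^{S_t},\qquad h^t=-P_tx^*,\qquad I_t=S_t\setminus T,\qquad\theta_t=\min_{i\in I_t}|h_i^t|,$$
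where $S_{t+1}$ is $S_t$ without the minimizing index. Thus $x^*+h^t=A_{S_t}^\dagger b$.

For a fixed $S\supseteq T$ with $|S|>m$, rotation invariance gives
$$P^Sx^*=\alpha x^*+\sqrt{\alpha(1-\alpha)}\,v. \tag{7}$$
Here $\alpha=\|P^Sx^*\|^2\in(0,1)$, and $v$ is independent of $\alpha$ and uniform on the unit sphere of $\mathbb R^S\cap(x^*)^\perp$. Hence the entries of $A_S^\dagger b$ on $S$ almost surely have distinct nonzero magnitudes. For $S=[n]$, $\alpha\to1-\delta$ in probability.

We repeatedly use the following symmetry. Suppose that an orthogonal matrix $U$ fixes $x^*$ and every $e_j$ with $j$ unprotected. Replacing $A$ by $AU^\top$ preserves its law. It maps protected IMP and the protected path to their images under $U$, with the same active indices, and replaces $P_t$ by $UP_tU^\top$.

The sets $S_t$ depend on $A$, so (7) does not apply to them. The next lemma deals with this dependence.

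**Lemma III.1.** *Fix $J\subseteq T^c$ with $k+|J|\le m$. Let $U$ be Haar distributed on the orthogonal group of $E\oplus\mathbb R^J$, extended by the identity. Let $\mathcal B$ be a measurable set such that*
$$\Pr\{(UQ_uU^\top)_{u\le t}\in\mathcal B\}\le\pi$$
*for every fixed tuple of orthogonal projectors $Q_u$ of ranks $n-m-u$. Then*
$$\Pr\{J\subseteq I_t,\ (P_u)_{u\le t}\in\mathcal B\}\le\pi.$$

*Proof.* Run IMP with $T\cup J$ protected. On the event $J\subseteq I_t$, this produces the same projectors up to time $t$. By the symmetry above, the law of the new projectors is invariant under conjugation by $U$. $\square$

**Lemma III.2.** *There is a constant $L$ such that, w.h.p.,*
$$\|Wh\|\le L\sqrt{\bar k/n}\,\|h\|$$
*for all $t,t'\le t_1$ and all $h\in V=\operatorname{span}\{h^t,h^{t'}\}+\operatorname{range}P_{t_1}$.*

*Proof.* Take $L=5/(\varepsilon\sqrt\delta)$ with a small constant $\varepsilon$. The claim is trivial if $\bar k>m/16$. Otherwise put $p=4\bar k\le m/4$. Then $\dim V\le p/2$ and $|I_{t_1}|\ge m/2$.

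Fix $t,t'$, and call a $p$-set $J\subseteq T^c$ *bad* if some $h\in V$ satisfies $\|h_J\|<\varepsilon\|Wh\|$. Conjugation by $U$ replaces $V$ by $UV$. If $J$ is bad for $UV$, the projection of $V$ onto $E\oplus\mathbb R^J$ contains a unit vector $v$ with $\|(Uv)_J\|<\varepsilon$.

The unit sphere of this projection has an $\varepsilon$-net of size at most $(3/\varepsilon)^{p/2}$, and $\dim(E\oplus\mathbb R^J)\le2p$. By (6), Lemma III.1 applies with
$$\pi=(3/\varepsilon)^{p/2}(8e\varepsilon^2)^{p/2}=(24e\varepsilon)^{p/2}.$$
So the expected number of bad subsets of $I_{t_1}$ is at most $\binom np\pi$.

Suppose that $h\in V$ violates the claim. At least half of the $p$-subsets $J$ of $I_{t_1}$ satisfy $\|h_J\|^2\le16\bar k\|h\|^2/m$, and all of these are bad. By Markov's inequality, a violation has probability at most $2(4n/m)^p\pi$. For small $\varepsilon$ this is at most $2e^{-p}$, and a union bound over $t,t'$ finishes the proof. $\square$

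**Lemma III.3.** *If $k\le m/2$, then w.h.p. $|(P_t)_{ij}|<(P_t)_{ii}$ for all $t\le t_1$ and all distinct $i,j\in I_t$.*

*Proof.* Fix $t$, and put $d=n-m-t\ge n^{1/4}$, $p=400$ and $\varepsilon=n^{-1/10}$. For a set $J\subseteq T^c$ of size $p+2$, let $H$ be the principal submatrix of $P_t$ on $J$. Let $\operatorname{sp}H$ be the difference of its extreme eigenvalues. Call $J$ *bad* if $\operatorname{sp}H>0$ and, on some $p$-subset $J'$, all off-diagonal entries of $H$ have magnitude at most $\varepsilon\operatorname{sp}H$.

We first bound $\pi$ in Lemma III.1. After conjugation by $U$, the law of $H$ is orthogonally invariant. So we may fix its eigenvalues $\lambda_r$ and take Haar distributed eigenvectors $v^r$, with $v^+$ and $v^-$ the extreme ones. The off-diagonal part $o^a$ of row $a$ has a uniform direction in $\mathbb R^{p+1}$, and
$$\|o^a\|^2=\sum_{r<r'}(\lambda_r-\lambda_{r'})^2(v_a^rv_a^{r'})^2\ge(\operatorname{sp}H)^2(v_a^+v_a^-)^2.$$
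If $J$ is bad, one of the following therefore holds:

- one of $v^+,v^-$ has at least $p/2$ entries of magnitude below $\varepsilon^{1/4}$;
- for some $a\in J'$, the vector $o^a/\|o^a\|$ has $p-1$ entries of magnitude at most $\varepsilon^{1/2}$.

On the unit sphere of $\mathbb R^r$, any $r-2$ coordinates have a bounded joint density. Hence $\pi\le C\varepsilon^{p/8}=Cn^{-5}$, and the expected number of bad subsets of $I_t$ is $O(n^{p-3})$.

Next, $\sum_{a,a'}(P_t)_{aa'}^2=d$ and $|I_t|\ge m/2$. So, for any distinct $i,j\in I_t$, at least half of the $p$-subsets $J'$ of $I_t\setminus\{i,j\}$ have all off-diagonal entries bounded by $C_1\sqrt d/n$. Suppose that $|(P_t)_{ij}|$ or $|(P_t)_{ii}-(P_t)_{jj}|$ exceeds $C_1\sqrt d/(\varepsilon n)$. Then so does $\operatorname{sp}H$ for $J=J'\cup\{i,j\}$, and there are at least $cn^p$ bad sets. The probability that this happens for some pair is $O(n^{-3})$. Since $\sqrt d/\varepsilon\le dn^{-1/40}$, w.h.p. both quantities are $o(d/n)$, uniformly in $t,i,j$.

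Finally, w.h.p. $\|A\|\le C\sqrt n$ and the smallest singular value of $A_T$ is at least $c\sqrt n$ [16, Section 7.3]. Thus $\|h\|\le C\|h_{T^c}\|$ on $\ker A$. Summing over an orthonormal basis of $K_{S_t}$ gives $\sum_{i\in I_t}(P_t)_{ii}\ge cd$. Therefore every $(P_t)_{ii}$, $i\in I_t$, is at least $cd/(2n)$, and the claim follows. $\square$

**Lemma III.4.** *There are constants $\epsilon,\vartheta,c_0>0$ with the following property. Let $\tau$ be the first $t$ such that $\theta_t\ge\vartheta/\sqrt n$ or $t=\lfloor\epsilon n\rfloor$. Then, w.h.p.:*

*(i) $|P^S_{ij}|<P^S_{ii}$ for all $S$ with $|S^c|\le\epsilon n$ and all distinct $i,j\in S$;*

*(ii) $\tau\le t_1$ and $\theta_\tau\ge\vartheta/\sqrt n$;*

*(iii) if $k\ge n^{1/4}$, then $c_0\le\sqrt{n/k}\,\|Wh^\tau\|\le1$.*

*Proof.* Apply (6) with the net and union bound argument of [17]. For a small $\epsilon<(1-\delta)/2$, w.h.p. every principal submatrix of $P_0$ of order at most $\epsilon n+2$ has its spectrum in $[\frac34(1-\delta),\frac54(1-\delta)]$. The block of $P^S$ on $\{i,j\}$ is a Schur complement in the block of $P_0$ on $S^c\cup\{i,j\}$, so its spectrum lies in the same interval. Hence $P^S_{ii}\ge\frac34(1-\delta)$ and $|P_{ij}^S|\le\frac14(1-\delta)$, which proves (i).

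The increment $h^{t+1}-h^t$ lies in $K_{S_t}\cap K_{S_{t+1}}^\perp$. Its squared norm is $\theta_t^2/(P_t)_{ii}$, where $i$ is the deleted index. The increments are mutually orthogonal, so $\|h^\tau-h^0\|\le\vartheta$.

By (7) and the law of large numbers, w.h.p. any $\lfloor\epsilon n\rfloor$ free entries of $h^0$ form a vector of norm at least some constant $c_1>0$. As $h^\tau$ vanishes at $\tau$ free indices, the choice $\vartheta<c_1$ forces $\tau<\lfloor\epsilon n\rfloor\le t_1$. This proves (ii).

If $k\ge n^{1/4}$, then (7) also gives $\sqrt{n/k}\,\|Wh^0\|\to\sqrt{\delta(1-\delta)}$ in probability. Lemma III.2 gives $\sqrt{n/k}\,\|W(h^\tau-h^0)\|\le L\vartheta$. So (iii) holds for small $\vartheta$. $\square$

### B. Recovery and failure

Both outcomes are governed by the sum
$$\Sigma(c)=\sum_{j\in T}\exp\Big(-c\,n\,\frac{|x_j^*|^2}{\|x^*\|^2}\Big).$$

**Theorem III.5.** *There are $c_*,C_*>0$, depending only on $\delta$, such that the following statements hold for any $\rho>0$ and $0<\mu<2/\nu$.*

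*(i) If $\Sigma(c_*k/\bar k)\to0$, then w.h.p. ISTA recovers $x^*$, and the exponent in Theorem II.8 satisfies $\Delta\asymp\|x^*\|/\sqrt n$.*

*(ii) If $k\ge n^{1/4}$ and $\Sigma(C_*)\to\infty$, then w.h.p. ISTA loses an entry of $x^*$.*

*Proof.* **Statement (i).** The assumption implies $\sqrt n\,\omega(x^*)\to\infty$, and hence $k=o(n)$. By Theorem II.10, applied conditionally on $A_T$, the $T$-protected path is almost surely regular. Write its vertices as $x^*+\tilde h^a$, $0\le a\le N$. Its final index set has size $m$ and contains $T$, so $\tilde h^N=0$.

By Lemmas II.1 and III.3, w.h.p. the first $t_1$ rounds have no switches. Then $\tilde h^a=h^a$ for $a\le t_1$, and all later $\tilde h^a$ lie in $\operatorname{range}P_{t_1}$.

For $a<a'$, the difference $\tilde h^a-\tilde h^{a'}$ is a nonnegative combination of vectors $s_iP^Se_i$, with $i$ free and $\tilde h^{a'}\in K_S$. Free entries keep their signs, so
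$$\langle s_iP^Se_i,\tilde h^{a'}\rangle=s_i\tilde h_i^{a'}\ge0.$$
It follows that
$$\|\tilde h^a-\tilde h^{a'}\|^2\le\|\tilde h^a\|^2-\|\tilde h^{a'}\|^2. \tag{8}$$
Put $\chi=L\sqrt{\bar k/n}$. By (8) and Lemma III.2, the event
$$\Omega=\big\{\|W\tilde h^a-W\tilde h^{a'}\|^2\le\chi^2(\|\tilde h^a\|^2-\|\tilde h^{a'}\|^2)\text{ for all }a<a'\big\}$$
holds w.h.p. It is invariant under the orthogonal group of $E$.

Let $k\ge2$, fix a path in $\Omega$, and put $X(g)=\max_a|\langle W\tilde h^a,g\rangle|$ for a standard Gaussian vector $g\in E$. The Sudakov–Fernique inequality [16, Theorem 7.2.11] states that, of two centered Gaussian processes, the one with smaller increment variances has the smaller expected maximum. Comparing with $\chi$ times a Brownian motion at the times $\|\tilde h^a\|^2\in[0,1]$, and using $\tilde h^N=0$, we obtain $\mathbb EX(g)\le2\chi$.

Since $X$ is $\chi$-Lipschitz, Gaussian concentration gives $\mathbb E\exp(cX(g)^2/\chi^2)\le2$. Write $g=\|g\|v$ and apply Jensen's inequality to the independent factor $\|g\|$. With a smaller $c$, we get $\mathbb E\exp(ckX(v)^2/\chi^2)\le2$. The law of the path is invariant under the orthogonal group of $E$, and $\|We_j\|\le1$. Therefore
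$$\Pr\Big(\Omega\cap\Big\{\max_a|(W\tilde h^a)_j|>\tfrac\delta4|x_j^*|\Big\}\Big)\le2\exp\big(-c_*n|x_j^*|^2k/\bar k\big)$$
for each $j\in T$ and a suitable $c_*$. This is trivial for $k=1$, where $W=0$. The sum of these bounds tends to zero.

For $j\in T$, a point $y=x^*+h$ of the path satisfies
$$y_j=(1+\langle h,x^*\rangle)x_j^*+(Wh)_j. \tag{9}$$
By (7) and (8), w.h.p. $\|h\|\le\|h^0\|\le1-\delta/2$ along the whole path. Hence w.h.p. $|y_j|\ge\delta|x_j^*|/4$ along the whole path, for all $j\in T$.

The active entry is the smallest of at least $m-k$ free entries. Its magnitude is thus at most $(m-k)^{-1/2}$, which is less than $\delta\omega(x^*)/4$ for large $n$. So the protection is never used. The pruning path coincides with the protected path, is regular, and ends at $x^*$. Theorem II.8 gives recovery, and Lemma III.4(ii) gives
$$\vartheta/\sqrt n\le\Delta\le(m-k)^{-1/2}.$$

**Statement (ii).** Let $y=x^*+h^\tau$, and put
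$$\beta=1+\langle h^\tau,x^*\rangle\in[0,1],\qquad r=\sqrt{n/k}\,\|Wh^\tau\|.$$
The quantities $\tau,\beta,r$ are invariant under the orthogonal group of $E$. Conditionally on them, $Wh^\tau$ has a uniform direction in $E$. By Lemma III.4, we may assume that $c_0\le r\le1$. By (9), the vector $(\sqrt n\,y_j)_{j\in T}$ then has the conditional law of
$$\beta\sqrt n\,x_j^*+r\frac{\sqrt k}{\|Wg\|}\big(g_j-\langle g,x^*\rangle x_j^*\big),\qquad j\in T, \tag{10}$$
where $g$ is standard Gaussian in $\mathbb R^T$.

Take $C_*=c_0^{-2}$, and keep only the indices with $\sqrt n|x_j^*|\le\ln n$. The others contribute $o(1)$ to $\Sigma(C_*)$. W.h.p., $\sqrt k/\|Wg\|=1+O(k^{-1/4})$, and both $\max_j|g_j|$ and $|\langle g,x^*\rangle|$ are at most $\ln n$. So (10) equals $\beta\sqrt n\,x_j^*+rg_j+o(1)$, uniformly over the kept indices.

The events $|\beta\sqrt n\,x_j^*+rg_j|<\vartheta/2$ are conditionally independent, with probabilities at least $c\exp(-C_*n|x_j^*|^2)$. The sum of these bounds diverges. Hence w.h.p. some $j\in T$ satisfies $|y_j|<\vartheta/\sqrt n\le\theta_\tau$.

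Let $t\le\tau$ be the first time at which the smallest entry of $x^*+h^t$ on $S_t$ has its index $j$ in $T$. By Lemmas II.1 and III.4(i), the pruning path has no switch in its first $t+1$ rounds. It therefore agrees with protected IMP for $t$ rounds and then deletes $j$. These rounds are regular by (7). Lemmas II.5–II.7 give $\limsup_l|x_j^l|=O(\sigma)$. $\square$

### C. Comparison of signal models

The second model below is the amplitude distribution used in the experiments of [1].

**Corollary III.6.** *There are $c,C>0$, depending only on $\delta$, such that the following statements hold w.h.p.*

| Nonzero entries of $x^*$ | ISTA recovers $x^*$ if | ISTA loses an entry if |
|---|---|---|
| equal magnitudes | $k\le cn/\ln n$ | $k\ge Cn/\ln n$ |
| i.i.d. uniform on $[-5,5]$, independent of $A$ | $k/n^{1/3}\to0$ | $k/n^{1/3}\to\infty$ |

*Proof.* For equal magnitudes, the two sums in Theorem III.5 are $ke^{-c_*n/\bar k}$ and $ke^{-C_*n/k}$. It suffices to take $c=c_*/2$ and $C=2C_*$.

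For uniform amplitudes, $\|x^*\|^2\le25k$, so
$$\mathbb E\,\Sigma(c_*k/\bar k)=O\big(k\sqrt{\bar k/n}\big).$$
This tends to zero if $k/n^{1/3}\to0$. If $k/n^{1/3}\to\infty$, then w.h.p. $\|x^*\|^2\ge k$. The number of $j\in T$ with $|x_j^*|\le\sqrt{k/n}$ is binomial with mean $k^{3/2}/(5\sqrt n)\to\infty$, and each such $j$ contributes at least $e^{-C_*}$ to $\Sigma(C_*)$. In both cases, apply Theorem III.5 conditionally on $x^*$. $\square$

For comparison, $x^*$ is almost surely the unique sparsest solution whenever $k<m$, and $\ell_1$ minimization recovers it w.h.p. up to a sparsity proportional to $n$ [18]. Thus the small-shape limit of ISTA recovers fewer nonzero entries than the convex method, even with unlimited iterations.

## IV. Conclusion

We have identified the small-shape limit of ISTA with the PiE penalty. For almost every matrix, it is the finite pruning procedure of Algorithm 1, and ISTA needs $\Theta(e^{\Delta/\sigma})$ iterations to complete it (Theorems II.8 and II.10). For Gaussian matrices, the limiting recovery threshold has order $n/\ln n$ for equal magnitudes and $n^{1/3}$ for uniform amplitudes (Corollary III.6).

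These results concern constant parameters with $\lambda/\sigma^2$ fixed, and the limit $\sigma\to0$ is taken before $n\to\infty$. Section III treats exact recovery with unnormalized Gaussian columns, so it does not predict the finite-size success rates of [1]. It remains open to quantify how small $\sigma$ must be in terms of $n$, to find the sharp constants in Theorem III.5, and to describe the limiting path under other scalings of $\lambda$.
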